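# GENERAL POSITION ON THE CUBE AND THE BASIS–NONBASIS HIERARCHY

Claude

*Autonomous unpublished manuscript*

We show that it is coNP-complete to decide whether given vertices of the cube $\{0,1\}^d$ are in general position, and also whether their convex hull is simplicial. The main tool is a deterministic polynomial time lifting of rational point configurations to the vertices of a cube, which preserves both general position and its failure. The lifting also shows that the boundary of every simplicial polytope is a link in a simplicial 0/1-polytope. We then determine the complexity of every level of the matroid basis–nonbasis hierarchy of Bárány and Onn for three classes: matroids of 0/1 matrices over the rationals, binary matroids, and graphic matroids. Over any other fixed finite field we determine all levels but one.

**1. Introduction.** Points in $\mathbb R^d$ are in *general position* if no $d+1$ of them lie on a hyperplane. Many geometric algorithms assume this of their input, which raises the following problem.

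**General position problem.** Given $d$ and a list of points in $\mathbb Q^d$, decide whether they are in general position.

In their study of colourful linear programming, Bárány and Onn (1997) placed this problem in a hierarchy with one level for each fixed pair $w=(w_1,w_2)$ of nonnegative integers.

**Basis–nonbasis problem of level $w$.** Given $w_1+w_2$ matroids of rank $d$ on one ground set, decide whether some $d$-subset is a basis of each of the first $w_1$ matroids and of none of the others.

Such a subset is a *$w$-set*. Failure of general position is a case of level $(0,1)$, and the existence of a linearly dependent colourful set is a case of level $(1,1)$. Bárány and Onn proved that colourful linear programming is strongly NP-complete and that level $(1,1)$ is NP-complete. They listed level $(0,1)$ as open, and asked for the complexity of the hierarchy on special classes of matroids.

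For rational matrices, level $(0,1)$ is NP-complete by Khachiyan (1995); see also Erickson (1999) and Chistov, Fournier, Gurvits and Koiran (2003). These proofs encode a subset sum in a determinant of Vandermonde type, and use exponentially large numbers. Alexeev, Cahill and Mixon (2012) gave a different, randomized, reduction. Vardy (1997) treated finite fields of exponential size. To our knowledge, hardness was not known for 0/1 coordinates.

The usual way to remove large numbers is to add variables that carry out binary arithmetic. The difficulty here is that the resulting short linear relations are themselves violations of general position. We overcome this by spreading each binary digit over a block of vectors, and by certifying the genericity of all the blocks modulo one small prime. This is done in §2. In §3 we pass to the Gale dual and obtain the following.

- **Theorem 3.2.** A spanning configuration of at least $k+2$ points in $\mathbb Q^k$ can be lifted in polynomial time to a set of vertices of a cube. The lifted set is in general position exactly when the given one is. Vertex sets of simplicial polytopes lift to vertex sets of simplicial polytopes.

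Here a *0/1-polytope* is the convex hull of some vertices of a cube. By Theorem 3.2, simplicial 0/1-polytopes are locally as complicated as arbitrary simplicial polytopes. In contrast, simple 0/1-polytopes are products of simplices (Kaibel and Wolff 2000). In §4 we derive the consequences for complexity.

- **Theorem 4.1.** For subsets of $\{0,1\}^d$, deciding general position and deciding simpliciality of the convex hull are both coNP-complete. This holds even with at most $d+d^\epsilon$ points, for any fixed $\epsilon>0$.

For arbitrary rational polytopes, hardness of the second problem goes back, in polar form, to Chandrasekaran, Kabadi and Murty (1982) and Dyer (1983).

In §5 we turn to finite fields.

- **Theorems 4.2 and 5.1–5.3.** The complexity of the hierarchy is given by the following table.

| Level $w$ | 0/1 matrices over $\mathbb Q$ | Graphic or binary | $\mathbb F_q$, fixed $q\ge3$ |
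|---|---|---|---|
| $(0,0),(1,0),(2,0)$ | Polynomial | Polynomial | Polynomial |
| $w_1=0,\ w_2\ge1$ | NP-complete | Polynomial | Polynomial |
| $(1,1)$ | NP-complete | Polynomial | Not settled |
| $w_1\ge1,\ w_1+w_2\ge3$ | NP-complete | NP-complete | NP-complete |

The levels with $w_2=0$ are classical. The binary case of level $(1,1)$ is an algorithmic form of results of Lucas (1975). The unsettled entry contains the problem of detecting a directed cycle of length divisible by $q-1$ (Proposition 5.4), and suggests the following question.

**QUESTION 1.1.** Fix a prime power $q\ge3$. Given colours $S_1,\dots,S_d\subset\mathbb F_q^d$, can one decide in polynomial time whether every colourful set is a basis?

**2. Generic extensions with 0/1 relations.** A *relation* of a list of vectors $W=(w_e)$ is a real vector $\lambda$ with $\sum_e\lambda_ew_e=0$. Its *size* is the number of its nonzero entries. A 0/1 relation is the indicator vector of a sublist with sum zero. We identify a matrix with the list of its columns.

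Our aim is to extend a given list by generic vectors so that the 0/1 relations span all relations. The first lemma supplies the genericity. Isolating one term of a determinant by a diagonal scaling is a familiar device; compare the transversal subspaces of Chistov et al. (2003). The advantage of the $p$-adic form is that the scaling does not depend on the size of the entries of $X$.

**LEMMA 2.1.** *Let $Y$ and $X$ be integer matrices with $m$ rows, and let $p$ be a prime that divides no minor of $X$. Let $K\ge1$ be an integer such that $p^K$ exceeds the absolute value of every minor of $Y$, and put*
$$G=\operatorname{diag}(p^K,p^{2K},\dots,p^{mK}).$$
*Then any $r$ linearly independent columns of $GY$, together with any $m-r$ columns of $X$, form a basis of $\mathbb R^m$.*

PROOF. Let $J$ and $I$ index the chosen columns of $Y$ and $X$. For $R\subseteq\{1,\dots,m\}$ write $\omega(R)=\sum_{i\in R}i$, and let $\bar R$ be the complement of $R$. By Laplace expansion, the determinant of the chosen columns is
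$$\sum_{|R|=r}\pm\,p^{K\omega(R)}\,\det Y[R,J]\,\det X[\bar R,I].\tag{1}$$
The sets $R$ with $\det Y[R,J]\ne0$ are the bases of a matroid on the rows. The row weights $1,\dots,m$ are distinct, so a unique basis $R_0$ minimizes $\omega$. Every term of (1) other than that of $R_0$ is divisible by $p^{K(\omega(R_0)+1)}$. The term of $R_0$ is not, because $0<|\det Y[R_0,J]|<p^K$ and $p$ does not divide $\det X[\bar R_0,I]$. So the sum is nonzero. $\square$

The construction below adjoins all powers of two in each coordinate, as do the gadget matrices of lattice cryptography (Micciancio and Peikert 2012). Here each power appears only as the sum of a block of $m$ generic vectors.

**THEOREM 2.2.** *Let $m,n,\ell\ge1$ be integers, and let $y_1,\dots,y_n\in\mathbb Z^m$ have entries of absolute value at most $2^\ell$. In time polynomial in $m,n,\ell$ one can compute a positive diagonal matrix $G$ and vectors $x_1,\dots,x_t\in\mathbb Z^m$ such that*
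$$W=(Gy_1,\dots,Gy_n,x_1,\dots,x_t)$$
*has the following properties.*

*(a) Every relation of $W$ of size at most $m$ vanishes on $x_1,\dots,x_t$.*

*(b) The space of relations of $W$ has a basis consisting of 0/1 vectors, one of which is the all-ones vector. Such a basis is computed as well.*

*The number $t$ depends only on $m,n,\ell$, and $t\ge m+\ell+2$.*

PROOF. *Parameters.* Put $K=m(\ell+m)+1$. Every minor of $Y=(y_1,\dots,y_n)$ has absolute value at most $m!\,2^{m\ell}<2^K$. For an odd prime $p$ put
$$b=1+\left\lceil\log_2\left(n2^\ell p^{mK}\right)\right\rceil,\qquad t=m(4mb+2).$$
Choose the least odd prime $p$ for which $p\ge m+t$. We have $m+t\le A\log_2p$, where $A$ is polynomial in $m,n,\ell$ and independent of $p$. Hence every prime above $\max(A^2,16)$ qualifies. By Bertrand's postulate $p$ is polynomially bounded, so it can be found by trial. Clearly $t\ge m+\ell+2$.

Define $G$ as in Lemma 2.1, and let $\sigma=\sum_iGy_i$. The entries of $\sigma$ and of the $Gy_i$ are divisible by $p$, and have absolute value at most $2^{b-1}$.

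*Blocks.* Let $e_1,\dots,e_m$ be the unit vectors. Form a list of $4mb+2$ *targets*, consisting of

- two copies of $2^ke_j$ and two copies of $-2^ke_j$, for each $1\le j\le m$ and $0\le k<b$;
- the two vectors $e_1-\sigma$ and $-e_1$.

Modulo $p$, each target is a nonzero multiple of a unit vector.

Let $C$ be the $m\times t$ Cauchy matrix over $\mathbb F_p$ with entries $C_{i,a}=(i-m-a)^{-1}$. The residues $1,\dots,m+t$ are distinct, so all square submatrices of $C$ are nonsingular. Divide its columns into blocks of size $m$, one for each target. We call the blocks of the first $4mb$ targets *digit blocks*.

Consider a block with columns $c_1,\dots,c_m$ and target $s$. Solve $\sum_a\mu_ac_a=s$ over $\mathbb F_p$. By Cramer's rule each $\mu_a$ is a nonzero multiple of a minor of $C$ of order $m-1$, so $\mu_a\neq0$. For $a<m$, lift $\mu_ac_a$ to an integer vector with entries in $\{0,\dots,p-1\}$. Take the last vector of the block to be $s$ minus the sum of these lifts. It is congruent to $\mu_mc_m$, and the $m$ vectors sum to $s$ exactly.

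Doing this for all blocks defines $X=(x_1,\dots,x_t)$. Modulo $p$, the matrix $X$ is obtained from $C$ by multiplying columns by nonzero scalars. Hence $p$ divides no minor of $X$. Every entry of $W$ has absolute value at most
$$2^{b-1}+1+(m-1)(p-1)<2^b,\tag{2}$$
since $2^{b-1}\ge2p^m>mp$.

*Proof of (a).* Take a relation of size at most $m$. Express the vectors $Gy_i$ in its support by a maximal independent subset of them. This gives a relation with the same coefficients on $X$, of size at most $m$, whose columns from $GY$ are independent. By Lemma 2.1 its support extends to a basis, so all its coefficients vanish.

*Proof of (b).* The following sublists of $W$ have sum zero.

(i) Any two digit blocks with opposite targets.

(ii) The two digit blocks with target $2^ke_j$, together with a digit block with target $-2^{k+1}e_j$, where $k<b-1$.

(iii) A member $w$ of $W$, together with one digit block for each term of the binary expansion of $-w$.

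In (iii) we write each coordinate of $-w$ as plus or minus a sum of distinct powers of two. By (2) only exponents below $b$ occur. Since each target has two copies, we choose the blocks so that none of them contains $w$. We fix one such sublist for each $w$.

Let $Z\subseteq\mathbb R^{n+t}$ be the span of the indicator vectors of these sublists. Let $\chi_j$ be the indicator vector of one digit block with target $e_j$. By (i), (ii) and induction on $k$, the indicator of a digit block with target $\pm2^ke_j$ is congruent to $\pm2^k\chi_j$ modulo $Z$. By (iii), every unit vector of $\mathbb R^{n+t}$ is then congruent to a combination of $\chi_1,\dots,\chi_m$. Thus $Z$ has codimension at most $m$. The space of all relations contains $Z$ and has codimension exactly $m$, because $X$ has rank $m$. The two spaces therefore coincide.

Finally, the digit blocks cancel in pairs, and the two remaining blocks sum to $-\sigma$. So the all-ones vector is a relation. Gaussian elimination extends it to a basis of $Z$, using the polynomially many vectors listed above. $\square$

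**3. Lifting to the cube.** We now take the Gale dual of $W$ (see Ziegler 1995). Write $W=(w_1,\dots,w_N)$, where $N=n+t$, and put
$$d=N-m-1.$$
Let $\mathbf 1,r_1,\dots,r_d$ be the basis given by Theorem 2.2(b), and define
$$q_e=(r_1(e),\dots,r_d(e))\in\{0,1\}^d,\qquad e=1,\dots,N.$$
Denote this list of points by $Q(Y)$. By construction,
$$f\longmapsto(f(q_1),\dots,f(q_N))\tag{3}$$
is a bijection from the affine functions on $\mathbb R^d$ to the relations of $W$.

**PROPOSITION 3.1.** *The points of $Q(Y)$ are distinct and affinely span $\mathbb R^d$. Moreover:*

*(a) $Q(Y)$ is in general position if and only if $Y$ has no nonzero relation of size at most $m$.*

*(b) $\operatorname{conv}Q(Y)$ is simplicial if and only if $Y$ has no nonzero nonnegative relation of size at most $m$.*

PROOF. The points affinely span because (3) is injective. Given $e\ne e'$, choose $m$ vectors of $X$ in positions other than $e,e'$. They form a basis. Expressing $w_e$ in this basis gives a relation that is nonzero at $e$ and zero at $e'$, so $q_e\ne q_{e'}$. Being distinct vertices of the cube, all the points are vertices of their convex hull.

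By (3), some hyperplane contains $d+1$ of the points if and only if $W$ has a nonzero relation of size at most $N-d-1=m$. The hull fails to be simplicial if and only if some supporting hyperplane contains $d+1$ of the points, that is, if and only if such a relation can be chosen nonnegative. By Theorem 2.2(a) and the invertibility of $G$, the relations of $W$ of size at most $m$ are those of $Y$, extended by zeros. Both statements follow. $\square$

**THEOREM 3.2.** *Let $z_1,\dots,z_n\in\mathbb Q^k$ affinely span $\mathbb R^k$, where $n\ge k+2$. In polynomial time one can compute an integer $t$ and a set $Q$ of $n+t$ points of $\{0,1\}^{k+t}$, affinely spanning $\mathbb R^{k+t}$, with the following properties.*

*(a) $Q$ is in general position if and only if $z_1,\dots,z_n$ are.*

*(b) The polytope $\operatorname{conv}Q$ has a face $F$ such that the faces containing $F$ form a lattice isomorphic to the face lattice of $\operatorname{conv}\{z_1,\dots,z_n\}$.*

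*(c) If $z_1,\dots,z_n$ are the distinct vertices of a simplicial polytope, then $\operatorname{conv}Q$ is simplicial.*

PROOF. Put $m=n-k-1$. By Gaussian elimination, compute an integer $m\times n$ matrix $Y$ whose relations are exactly the vectors $(f(z_1),\dots,f(z_n))$ with $f$ affine. Its entries have polynomial bit size. Let $Q=Q(Y)$, so that $d=k+t$.

A nonzero relation of $Y$ of size at most $m$ corresponds to a hyperplane containing at least $k+1$ of the $z_i$. If the relation is nonnegative, the hyperplane supports their hull. So (a) and (c) follow from Proposition 3.1.

The constant function shows that $\sum_iy_i=0$. Hence the vector with ones in the first $n$ positions and zeros elsewhere is a nonnegative relation of $W$. By (3), the last $t$ points of $Q$ form the vertex set of a face $F$. The faces containing $F$ correspond to the zero sets of the nonnegative relations of $W$ that vanish on $X$. These are the nonnegative relations of $Y$, whose zero sets correspond to the faces of $\operatorname{conv}\{z_1,\dots,z_n\}$. Both correspondences preserve inclusion, which proves (b). $\square$

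**COROLLARY 3.3.** *The boundary complex of every simplicial polytope is isomorphic to the link of a face in a simplicial 0/1-polytope.*

PROOF. For a simplex this is clear. Any other simplicial polytope can be perturbed to have rational vertices without changing its face lattice, and Theorem 3.2 applies. $\square$

**4. Strong hardness of general position.** We combine the lifting with a variant of the Vandermonde encoding of Khachiyan (1995) and Erickson (1999). The signs are chosen so that any degeneracy occurs on the boundary of the convex hull.

**THEOREM 4.1.** *Fix $\epsilon>0$. Given an affinely spanning set $Q\subseteq\{0,1\}^d$ of at most $d+d^\epsilon$ points, it is NP-hard to distinguish between the following cases:*

*(i) $Q$ is in general position;*

*(ii) $\operatorname{conv}Q$ is not simplicial.*

*Consequently, for such sets, deciding general position and deciding simpliciality are both coNP-complete.*

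PROOF. Both problems are in coNP: a certificate of failure is a set of $d+1$ points on a hyperplane, respectively on a supporting hyperplane. General position implies simpliciality, so it suffices to prove the first assertion.

We reduce from *Partition* (Garey and Johnson 1979): given positive integers $c_1,\dots,c_k$, decide whether $\sum_is_ic_i=0$ for some signs $s_i\in\{-1,1\}$. Put $B=1+\sum_ic_i$ and $m=k+1$, and consider the $2k+1$ integers
$$a_0=-B\sum_{i=1}^k3^i,\qquad a_{i,s}=3^iB+sc_i\quad(1\le i\le k,\ s=\pm1).$$
They are distinct, $a_0$ is the only one that is not positive, and $a_{i,s}<a_{i+1,s'}$ for all $s,s'$.

Consider a nonempty subset with sum zero. It contains $a_0$. Suppose that it contains $n_i\in\{0,1,2\}$ of the two numbers $a_{i,s}$. The terms $sc_i$ contribute less than $B$ in absolute value, so $\sum_in_i3^i=\sum_i3^i$. Thus every $n_i$ equals 1. The nonempty subsets with sum zero are therefore exactly
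$$\{a_0,a_{1,s_1},\dots,a_{k,s_k}\}\quad\text{with}\quad\sum_is_ic_i=0.\tag{4}$$

Let
$$\gamma(a)=(1,a,\dots,a^{m-2},a^m)\in\mathbb Z^m.$$
For distinct $\alpha_0,\dots,\alpha_k$, the vectors $\gamma(\alpha_i)$ are dependent if and only if some nonzero polynomial of degree at most $m$, with no term of degree $m-1$, vanishes at all the $\alpha_i$. Such a polynomial is a scalar multiple of $\prod_i(a-\alpha_i)$. So the vectors are dependent if and only if $\sum_i\alpha_i=0$.

In that case the first $m-1$ coordinates determine the relation up to a scalar. By Lagrange interpolation it is
$$\lambda_i=\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1},$$
and these coefficients alternate in sign when $\alpha_0<\dots<\alpha_k$.

Let $Y$ consist of $\gamma(a_0)$ and the vectors $(-1)^i\gamma(a_{i,s})$. If the Partition instance has no solution, then any $m$ columns of $Y$ are independent. If it has a solution, then (4) gives a nonzero nonnegative relation of $Y$ of size $m$. By Proposition 3.1, the set $Q(Y)$ satisfies (i) in the first case and (ii) in the second.

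The entries of $Y$ have polynomial bit size, so the reduction takes polynomial time. The set $Q(Y)$ has $d+m+1$ points, and $d\ge t-m\ge\ell$. Enlarging $\ell$ in Theorem 2.2 to at least $(m+1)^{\lceil1/\epsilon\rceil}$ gives $m+1\le d^\epsilon$. $\square$

From now on, a matroid of rank $d$ is given by a matrix with $d$ rows and rank $d$. Every level of the hierarchy is then in NP. Levels $(0,0)$ and $(1,0)$ are trivial, and level $(2,0)$ is solved by matroid intersection (Edmonds 1970). Level $(3,0)$ is NP-complete for partition matroids, by reduction from three-dimensional matching.

Our partition matroids always have capacity one in each class. They are therefore graphic, and are represented by 0/1 matrices over every field. Note also that a matroid may be repeated, so hardness persists when a nonzero coordinate of $w$ is increased.

**THEOREM 4.2.** *For matroids of 0/1 matrices over $\mathbb Q$, every level other than $(0,0)$, $(1,0)$ and $(2,0)$ is NP-complete.*

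PROOF. By the preceding remarks it remains to treat $(0,1)$ and $(1,1)$. Take $Y$ from the proof of Theorem 4.1, and let $M$ be the matroid of the vectors $(1,q)$ with $q\in Q(Y)$. It has rank $d+1$. It has a dependent $(d+1)$-set if and only if the Partition instance is solvable. This settles $(0,1)$.

Let $Y'$ consist of the vectors $(1,a,\dots,a^{m-1})$, for the same $2k+1$ integers $a$. Any $m$ of them are independent. Construct $Q(Y')$ with the same $m,n,\ell$ as $Q(Y)$. The resulting matroid $M'$ has the same rank and size as $M$, and is uniform by Proposition 3.1. So the $(1,1)$-sets of $(M',M)$ are the dependent $(d+1)$-sets of $M$. $\square$

**5. The hierarchy over finite fields.** Over a fixed finite field, the levels with $w_1=0$ become easy.

**THEOREM 5.1.** *For fixed $q$ and $h$, level $(0,h)$ is solvable in polynomial time for matroids represented over $\mathbb F_q$.*

PROOF. Let the ground set have $n$ elements. If $d\le1$ or $n-d+2\le q^{2h}$, there are polynomially many $d$-sets, and we check them all.

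Otherwise fix any set $D$ of $d-2$ elements. For each of the $h$ matrices, choose a surjective linear map $\mathbb F_q^d\to\mathbb F_q^2$ that vanishes on the columns in $D$. More than $q^{2h}$ elements lie outside $D$. So two of them, $e$ and $f$, have equal images under each of the $h$ maps. Then $D\cup\{e,f\}$ spans in none of the matroids. $\square$

Next we prove hardness for graphic matroids, which are representable over every field. Consider a digraph on $V\cup\{r\}$ whose underlying multigraph is connected, in which the root $r$ is the only vertex without outgoing arcs. A *selection* consists of one outgoing arc at each vertex of $V$. The selections are the bases of a partition matroid of rank $|V|$. A selection is a basis of the graphic matroid if and only if it contains no directed cycle.

The reduction below uses the standard encoding of satisfiability by one path through the variables and another through the clauses.

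**THEOREM 5.2.** *If $w_1\ge1$ and $w_1+w_2\ge3$, then level $w$ is NP-complete for graphic matroids.*

PROOF. It suffices to treat $(1,2)$ and $(2,1)$. Take a formula in conjunctive normal form with at least one clause and no empty clause. Let $V$ consist of its variables, its clauses and its occurrences of literals. The ground set has the following elements:

- *true* and *false* at each variable;
- one element at each clause for each occurrence in that clause;
- *on* and *off* at each occurrence.

In the digraphs below, each element is an arc leaving its own vertex. Any arc whose head is not specified goes to $r$.

*Level $(1,2)$.* Order the variables cyclically, and likewise the clauses. We define two digraphs.

In $D_1$, each truth value of a variable starts a path to the next variable. This path visits all occurrences of the literal that this value makes false, and leaves each of them by its *off* arc. A selection contains a directed cycle of $D_1$ if and only if, under the selected assignment, every occurrence of a false literal is *off*.

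In $D_2$, the element of a clause belonging to an occurrence $o$ goes to $o$, and the *on* arc of $o$ goes to the next clause. A selection contains a directed cycle of $D_2$ if and only if every clause selects an occurrence that is *on*.

Some selection meets both conditions if and only if the formula is satisfiable. In each digraph every occurrence has an arc to $r$, and every other vertex is connected to an occurrence or to $r$. So both graphic matroids have rank $|V|$. Together with the partition matroid of selections, they form the required instance.

*Level $(2,1)$.* Add a second copy $o'$ of each occurrence $o$, with its own *on* and *off* elements. Form a single digraph $D$ by placing all variables and all clauses in one cyclic order. From each variable to the next item of this order, use the paths of $D_1$ through the vertices $o$. From each clause to the next item, use the paths of $D_2$ through the vertices $o'$. The underlying multigraph is connected, as before.

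Let $M_1$ be the partition matroid of selections. Let $M_2$ be the partition matroid with the same classes at variables and clauses, and with the classes
$$\{o\ \textit{on},\ o'\ \textit{off}\},\qquad\{o\ \textit{off},\ o'\ \textit{on}\}$$
for each occurrence. Let $M_3$ be the graphic matroid of $D$. The three ranks are equal.

The common bases of $M_1$ and $M_2$ are the selections that give $o$ and $o'$ the same state, for every $o$. Such a selection contains a directed cycle of $D$ if and only if it meets both conditions above. Hence a $(2,1)$-set exists if and only if the formula is satisfiable. $\square$

Level $(1,1)$ has a negative answer precisely when the first matroid is a rank-preserving weak image of the second. For binary matroids the structure of such images was determined by Lucas (1975). We give a direct algorithmic argument.

**THEOREM 5.3.** *Level $(1,1)$ is solvable in polynomial time for matroids represented over $\mathbb F_2$.*

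PROOF. Find a basis $S$ of the first matroid. If it is not a basis of the second, we are done. Otherwise bring the two matrices to the forms $[I\mid A]$ and $[I\mid B]$ with respect to $S$. The $(1,1)$-sets now correspond to the square submatrices that are nonsingular in $A$ and singular in $B$. If $A_{ij}=1$ and $B_{ij}=0$ for some $i,j$, we are again done. So assume that $A\le B$ entrywise.

Form a digraph on the rows $i$ and columns $j$. It has an arc $i\to j$ when $B_{ij}=1$, and an arc $j\to i$ when $A_{ij}=1$. Call an arc $i\to j$ *extra* if $A_{ij}=0$. We claim that a $(1,1)$-set exists if and only if some extra arc lies on a directed cycle. This condition can be tested in polynomial time.

Suppose that no extra arc lies on a cycle. Order the strong components topologically. Then $A$ is block diagonal, and $B$ is block triangular with the same diagonal blocks. A nonsingular submatrix of $A$ takes equally many rows and columns from each component. So the corresponding submatrix of $B$ has the same determinant.

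Conversely, take a shortest directed cycle among those containing an extra arc:
$$i_1\to j_1\to i_2\to\dots\to i_s\to j_s\to i_1.$$
An extra arc has no reverse, so $s\ge2$.

Suppose that $B_{ij}=1$ for a row and a column of the cycle that are not adjacent on it. If $i\to j$ is extra, it lies on a shorter cycle. Otherwise both $i\to j$ and $j\to i$ are arcs. They split the cycle into two shorter ones, one of which contains an extra arc. Both cases contradict minimality.

Thus the submatrix of $B$ on the cycle has exactly two ones in each row, and is singular over $\mathbb F_2$. The submatrix of $A$ has ones in all positions $(i_{a+1},j_a)$, with indices modulo $s$. Its other ones occupy a proper subset of the positions $(i_a,j_a)$. Its determinant therefore has exactly one nonzero term, and it is nonsingular. $\square$

This completes the proof of the table in §1. The last proposition indicates why the remaining entry is difficult.

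**PROPOSITION 5.4.** *Let $k$ divide $q-1$. Deciding whether a loopless digraph has a directed cycle of length divisible by $k$ reduces in polynomial time to level $(1,1)$ over $\mathbb F_q$, with a partition matroid as the first matroid.*

PROOF. Let $g\in\mathbb F_q$ have multiplicative order $k$. Index the coordinates by the vertices, and give each vertex $u$ the colour
$$S_u=\{e_u\}\cup\{e_u-ge_v: u\to v\text{ is an arc}\}.$$
The first matroid has the colourful sets as its bases, and the second is the linear matroid of these vectors. A colourful set selects at most one arc out of each vertex. Its determinant is $\prod_C(1-g^{|C|})$, where $C$ runs over the directed cycles formed by the selected arcs. Every directed cycle occurs in some colourful set. So a dependent colourful set exists if and only if some directed cycle has length divisible by $k$. $\square$

**6. Discussion.** For $q=3$, Proposition 5.4 covers the even directed cycle problem, whose solution required the structure theory of Robertson, Seymour and Thomas (1999) and McCuaig (2004). For $q=4$ it covers directed cycles of length divisible by three (see Arkin, Papadimitriou and Yannakakis 1991). We know of neither a polynomial algorithm nor a hardness proof for that problem. We have not settled Question 1.1 for any $q\ge3$.

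Theorem 4.1 concerns characteristic zero. It does not show that general position is hard over finite fields of polynomial size, because a nonzero determinant in our construction may vanish modulo a small prime. That case lies between Theorem 5.1 and the result of Vardy (1997), and we leave it open.

Finally, our results concern the decision problems of Bárány and Onn, and not their search problem for the colourful Carathéodory theorem. A randomized polynomial time algorithm for the latter was recently given by Hajiaghayi (2026).
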